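# Worst-Case Limits of Drafter-Invariant Multi-Draft Speculative Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

In drafter-invariant speculative sampling, the text depends only on the target model and a key, so the drafter cannot affect a watermark. Invariance has a price. If the target and draft next-token distributions are within total variation distance $\delta$, ordinary speculative sampling yields at least $1/\delta$ tokens per target call, while single-draft Gumbel coupling guarantees about half as many. Liu et al. (2026) proposed recovering this loss with multiple drafts. We determine how many drafts are needed for any gain, in the worst case over such model pairs and as $\delta\to0$. With $o(1/\delta)$ drafts per call, no exact decoder whose output is the same for every drafter exceeds $(1/2+o(1))/\delta$ tokens per call, however far it looks ahead. The threshold $1/\delta$ is sharp. For token-by-token decoders with $\delta^{-\beta}$ drafts, where $\beta>0$ is not an integer, the optimal rate is the staircase $(1-2^{-\lceil\beta\rceil}+o(1))/\delta$. Finally, a decoder with lookahead reaches $(1-o(1))/\delta$ using $\delta^{-2}\ln^6(1/\delta)$ drafts, and keeps the standard guarantee on the mean watermark score up to a factor $1-o(1)$.

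## 1 Introduction

Speculative sampling (Chen et al., 2023; Leviathan et al., 2023) accelerates a large language model by verifying many drafted tokens in one call. Its usual acceptance rule makes the output depend on the drafter, which harms reproducibility and can weaken a watermark (Hu and Huang, 2024). A *drafter-invariant* decoder (Daliri et al., 2025) avoids this by coupling the two models through a shared key. For distributions at distance $\delta$, however, such a coupling fails with probability $2\delta/(1+\delta)$ in the worst case (Bavarian et al., 2020), almost twice the rate of a maximal coupling.

Liu et al. (2026, Section 4.4) argue that multiple drafts can overcome this loss. They draw a list of drafts from the Poisson process that also determines the watermarked token, and prove an acceptance bound for one step. At one step, two drafts indeed remove the factor two (Lemma 3.2). But a call should produce about $1/\delta$ tokens, and all these steps must share the same drafts. How many drafts does a drafter-invariant decoder need to run faster than single-draft Gumbel coupling?

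We show that the answer is of order $1/\delta$. All rates below are worst-case tokens per call, as $\delta\to0$, for exact decoders that submit $B$ drafts per call and whose output is the same for every drafter.

- **A lower bound for all such decoders.** If $B=o(1/\delta)$, the optimal rate is $(1/2+o(1))/\delta$, which one draft already attains (Theorem 4.1). The decoder may choose drafts adaptively, cache all evaluations, and postpone its decisions to the end of the text.
- **The optimal token-by-token rate.** For decoders whose next token ignores the target's later distributions, each further factor $1/\delta$ in $B$ halves the remaining loss (Theorem 5.1). The optimal scheme outputs the same text as that of Liu et al. and changes only the draft tree.
- **Removing the loss by lookahead.** A branching Poisson process attains $(1-o(1))/\delta$ with $B\ge\delta^{-2}\ln^6(1/\delta)$ and supports the same watermark detector (Theorem 5.2). No token-by-token decoder reaches this rate with polynomially many drafts.

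## 2 Related Works

**Coupling without Communication.** The lower bound of Bavarian et al. (2020) concerns one token and one draft. Liu and Yin (2021) and Daliri et al. (2025) prove it for $\delta=1/m$ using the $m$-subsets of an $(m+1)$-set. Our hard models hide an independent copy of that example at every context. List couplings were analyzed by Li and Anantharam (2021), Rowan et al. (2025) and Liu et al. (2026). These works give achievable acceptance probabilities at one step, and do not limit the number of calls needed by a general decoder.

**Draft Trees.** Kobus and Gündüz (2025) build rank-indexed trees from exponential races, and our Algorithm 1 is a tree of this kind. Their speed limits, and those of Pankratov and Alistarh (2025) and Pan (2026), are logarithmic in the tree size. They apply to specified verification rules, deterministic drafts or sampled lists. Our main bound leaves both the coupling and the tree arbitrary.

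**Watermarking.** Hu and Huang (2024) and He et al. (2026) study the trade-off between watermark strength and acceptance. We use the Gumbel watermark and score of Aaronson (2023).

**Notations.** A context is a finite string over a finite vocabulary $\mathcal V$. We write $u\preceq v$ if $u$ is a prefix of $v$, and call $\{v:u\preceq v\}$ the *subtree* of $u$. Entropy is in nats.

## 3 Drafter-Invariant Speculative Sampling

A target model $P$ and a draft model $Q$ are *$\delta$-close* if $\|P(\cdot|c)-Q(\cdot|c)\|_{\rm TV}\le\delta$ at every context $c$. Throughout, $0<\delta\le1/3$.

A *decoder* receives an output length $n$, all of $Q$, and a key $R$ containing all its randomness. In each *call* it submits at most $B$ strings of any length and learns $P(\cdot|c)$ for every prefix $c$ of each. After $C$ calls it outputs $Y\in\mathcal V^n$.

**Definition 3.1.** A decoder is *exact* if $Y\sim P$ for every pair $(P,Q)$. It is *drafter invariant* if there is a function $F$ such that $Y=F(P,R)$ almost surely for every pair $(P,Q)$. It is *token-by-token* if, in addition, $Y_{t+1}$ is a function of $R$ and $(P(\cdot|Y_{1:s}))_{0\le s\le t}$.

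The algorithms of Liu et al. (2026) have all three properties. The optimal worst-case rate is
$$
\mathsf A(\delta,B):=\sup_{\text{decoders}}\ \liminf_{n\to\infty}\ \frac{n}{\sup_{\mathcal V,P,Q}\mathbf E[C]},
$$
over exact, drafter-invariant decoders and $\delta$-close pairs. We write $\mathsf A_{\rm tok}$ for the same quantity over token-by-token decoders.

Our constructions use an independent unit-rate Poisson process $\Pi_{c,a}$ for each context $c$ and token $a$. We write $\Pi_{c,a}(z)$ for its number of points in $[0,z]$. A point $z$ of $\Pi_{c,a}$ has label $a$, $P$-score $z/P(a|c)$ and $Q$-score $z/Q(a|c)$.

The Poisson functional representation (PFR) emits the label of the point with the least $P$-score, which is Gumbel sampling. The *rank* of the emitted token is the position of that point in increasing order of $Q$-score, and is infinite if its $Q$-score is infinite.

**Lemma 3.2.** At any context of a $\delta$-close pair, $\mathbf P(\mathrm{rank}>b)\le\delta+\delta^b$ for all integers $b\ge1$.

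This follows from the rank formula of Li and Anantharam (2021); see Appendix C.1.

## 4 A Lower Bound for All Drafter-Invariant Decoders

**Theorem 4.1.** There is an absolute constant $c_0$ with the following property. If $|\mathcal V|\ge2\lceil1/\delta\rceil+2$, then for every $n$ and every exact, drafter-invariant decoder with $B$ drafts, some $\delta$-close pair satisfies
$$
\mathbf E[C]\ \ge\ \bigl(2-c_0(B\delta)^{1/4}\bigr)\,\delta\,(n-1).
$$

Together with Algorithm 1 below, this locates the threshold:
$$
\delta\,\mathsf A(\delta,B)\to\tfrac12\ \text{ if } B\delta\to0,
\qquad
\liminf\,\delta\,\mathsf A(\delta,B)\ge\tfrac34\ \text{ if } B\delta\to\infty .
$$

**Core idea.** Two kinds of event force a new call, and each has rate about $\delta$. In the first, the target emits a token outside the drafter's support. In the second, it departs from the token that the drafter would predict. The difficulty is that a decoder with lookahead might steer its output away from events of the second kind.

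With $o(1/\delta)$ drafts per call, a fast decoder evaluates a tree that seldom branches. Invariance then forces the output to follow a rule without lookahead at almost every step. To show that the few remaining steps cannot help, we need the following robust form of the one-token lower bound.

**Lemma 4.2 (Disjoint disagreements).** Let $|\Omega|=N>m\ge1$. Choose an element $\phi(A)\in A$ for every $m$-subset $A$ of $\Omega$, and an element $g(U)\in U$ for every $(m+1)$-subset $U$. Then there are $\binom{N-1}{m}$ pairs $A\subset U$ with $\phi(A)\ne g(U)$, no two of which share $A$ or $U$.

Thus the disagreements cannot concentrate on a few sets that a decoder could avoid. The proof adapts the signed-matrix argument of Huang (2019) to the boundary matrix of a simplex. Both results are proved in Appendix B.

## 5 Watermarkable Decoding beyond the Threshold

### 5.1 The Token-by-Token Staircase

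> **Algorithm 1: PFR with second choices** (parameters $j,L$; one block)
>
> 1. For every $(i_1,\dots,i_L)\in\{1,2\}^L$ with at most $j$ twos, draft the continuation whose $t$-th token labels the point with the $i_t$-th least $Q$-score at its context.
> 2. Evaluate all these drafts in one call.
> 3. Emit PFR tokens. Stop after a token of rank above two, the $(j+1)$-st token of rank two, or the $(L+1)$-st token, whichever comes first.

**Theorem 5.1.** Fix an integer $j\ge0$. Let $\delta\to0$ with $B\delta^{j+1}\to0$ and, if $j\ge1$, $B\delta^j\to\infty$. Then
$$
\delta\,\mathsf A_{\rm tok}(\delta,B)\to1-2^{-(j+1)},
$$
and Algorithm 1 attains this limit for a suitable $L$.

The proof is in Appendix C. Under the same key, Algorithm 1 outputs the same text as Algorithm 4 of Liu et al. (2026), so every watermark statistic is unchanged.

**Comparison with Liu et al. (2026).** Their tree of i.i.d. drafts stays on the lowest step for every $B$. Take $\delta$ rational, and let $P$ and $Q$ be uniform at every context on two sets of size $M$ that share $(1-\delta)M$ tokens. As $M\to\infty$, the $B$ first tokens are distinct with high probability, so at most one draft survives the first step. Each later token is accepted with probability $(1-\delta)/(1+\delta)$. The limiting mean block length is therefore at most $1/(2\delta)+3/2$.

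### 5.2 Lookahead via Branching Poisson Processes

**Core idea.** At a context of multiplicity $\nu$, Liu et al. take the first $\nu$ Poisson points. We instead take all points with score at most $\nu$, and do so for the target as well. An extra point then never displaces another, so a lineage leaves the draft tree only at rate $\delta$. Poisson resampling is known from particle methods (Cąkała et al., 2021); here it serves as a coupling.

Put $\Lambda=\ln(1/\delta)$ and
$$
k=\lceil\Lambda^2/\delta\rceil,\qquad W=(k+1)\lceil\ln k\rceil,\qquad s=\lceil(1+\Lambda^{-1/3})\delta k\rceil.
$$
The text is produced in epochs of $k$ tokens, and the last epoch is truncated if necessary. With contexts measured from the start of the epoch, define
$$
\nu(\emptyset)=W,\qquad \nu(ca)=\Pi_{c,a}\bigl(\nu(c)P(a|c)\bigr). \tag{1}
$$

> **Algorithm 2: Branching Poisson decoding** (one epoch)
>
> 1. For $i=0,\dots,s$: compute $\tilde\nu_i$ by (1), using $Q$ in place of $P$ at unevaluated contexts. Then evaluate all $c$ with $|c|<k$ and $\tilde\nu_i(c)>0$, at most $B$ per call.
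> 2. Evaluate the remaining $c$ with $|c|<k$ and $\nu(c)>0$, one per call, in order of length.
> 3. Using an independent part of the key, emit $y\in\mathcal V^k$ with probability proportional to $\nu(y)$. If all these counts vanish, sample $k$ tokens autoregressively with that part of the key.

For a text $Y$, let $E_t$ be the first point of $\Pi_{Y_{1:t-1},Y_t}$. Aaronson's score is $S_{\rm A}=\sum_t-\ln(1-e^{-E_t})$. It has law $\mathrm{Gamma}(n,1)$ when the text is independent of the key.

**Theorem 5.2.** Algorithm 2 is exact and drafter invariant. If $\delta\to0$ and $B\ge\delta^{-2}\ln^6(1/\delta)$, its worst-case rate is $(1-o(1))/\delta$, and $\delta\,\mathsf A(\delta,B)\to1$. Moreover, uniformly over targets and over lengths $n$ divisible by $k$,
$$
\mathbf E[S_{\rm A}]\ge(1-o(1))\bigl(n+(\pi^2/6-1)H(Y)\bigr).
$$

Up to the factor $1-o(1)$, this is the score guarantee stated by Liu et al. for PFR. The proof is in Appendix D.

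## Concluding Remarks and Limitations

In the worst case, multiple drafts begin to offset the cost of invariance only when their number is of order $1/\delta$, and about $\delta^{-2}$ drafts remove it. We do not determine the optimal rate of general decoders between these scales.

The results concern small $\delta$, and the hard targets put mass outside the drafter's support. They do not contradict the gains that Liu et al. measured on particular models. The lower bounds require invariance across all drafters, including inaccurate ones, and do not cover the weaker stopping-time or conditional notions. We count only target calls, treat the key as ideal randomness, and report no experiments.

## A The Hard Models

Let $m=\lceil1/\delta\rceil$ and $\theta=1/(m+1)$. Independently at every context $v$ with $|v|<n$, draw a uniform $(m+1)$-subset $U_v\subset\mathcal V$ and two independent uniform elements $a_v,b_v\in U_v$. Let
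$$
P(\cdot|v)=\mathrm{Unif}(A_v),\quad A_v:=U_v\setminus\{a_v\},\qquad Q(\cdot|v)=\mathrm{Unif}(U_v\setminus\{b_v\}).
$$
At longer contexts both models are uniform on $\mathcal V$. The pair is $\delta$-close.

There are finitely many assignments of $m$-sets to contexts of length below $n$. So, for almost every key, the decoder halts on every pair of such models, close or not, with output $F(P,R)$ in the support of $P$.

Fix such a key. Then $Y$ is a function of $(A_v)_v$ alone. In the lower bounds, expectations are over the models. Averaging over the key afterwards gives one fixed pair with the same bound.

Let $K$ be the prefix-closed set of evaluated contexts, and let $\deg v$ be the number of children of $v$ in $K$. Every proper prefix $v$ of $Y$ lies in $K$: otherwise we could change $A_v$ to exclude the next output token without changing the run. Since $K$ has at most $BC$ leaves,
$$
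\sum_v(\deg v-1)_+\le BC. \tag{2}
$$

An *edge* is a pair $(v,x)$ with $|v|\le n-2$ and $x\in\mathcal V$. The $n-1$ *output edges* are $(Y_{1:t-1},Y_t)$ for $1\le t<n$. An edge is *hidden* if $x=b_v$. It is *anticipated* if the first call that evaluates $v$ also evaluates $vx$. We use three facts.

- Whether $(v,x)$ is anticipated depends only on $Q$ and $(A_u)_{u\ne v}$.
- At most $C$ output edges are unanticipated, since the time of first evaluation increases strictly across each of them.
- Given all $U_v$ and $a_v$, the output edges are hidden independently with probability $\theta$.

**Lemma A.1.** The expected number of anticipated hidden output edges is at most $B\,\mathbf E[C]/(|\mathcal V|-m-1)$.

*Proof.* Call a context *regular* if each of its tokens lies in the set $U_u$ of the preceding context $u$. Prefixes of $Y$ are regular.

Consider an anticipated edge $(v,x)$ with $v$ regular and $Q(x|v)=0$. These conditions are determined by $Q$ and the variables at contexts other than $v$. Given this information, $b_v$ is uniform on the $|\mathcal V|-m$ tokens outside the support of $Q(\cdot|v)$. So the odds that $x=b_v$ are $1:(|\mathcal V|-m-1)$.

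If $x\ne b_v$, then $vx$ is a minimal irregular context in $K$. Such contexts are pairwise incomparable, so there are at most $BC$ of them. Summing over edges proves the lemma. ∎

## B The General Lower Bound

### B.1 Proof of Lemma 4.2

Order $\Omega$. Let $\partial_r$ be the matrix with rows indexed by $(r-1)$-sets and columns by $r$-sets. Its entry is $(-1)^i$ if the row is obtained by deleting the $i$-th element of the column, and zero otherwise. Put $\partial_0=0$. The boundary matrices of a simplex satisfy the standard identities
$$
\partial_r\partial_{r+1}=0,\qquad \partial_{r+1}\partial_{r+1}^\top+\partial_r^\top\partial_r=NI .
$$
Hence $G=\partial_{m+1}\partial_{m+1}^\top$ satisfies $G^2=NG$. Its trace is $(m+1)\binom N{m+1}=N\binom{N-1}m$. Thus $\partial_{m+1}$ has exactly $\binom{N-1}m$ nonzero singular values, all equal to $\sqrt N$.

For $x\in\Omega$, the submatrix indexed by sets containing $x$ is, up to signs of rows and columns, the matrix $\partial_m$ of $\Omega\setminus\{x\}$. By the same calculation, its norm is $\sqrt{N-1}$.

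Suppose the lemma fails. By König's theorem, fewer than $\binom{N-1}m$ rows and columns cover all pairs $A\subset U$ with $\phi(A)\ne g(U)$. Set these rows and columns to zero. The change has rank below $\binom{N-1}m$, so it annihilates some unit vector in the top right singular space. The resulting matrix therefore has norm at least $\sqrt N$.

On the other hand, each of its nonzero entries has $\phi(A)=g(U)$. It is thus block diagonal, with one block for each common value $x$. That block is a submatrix indexed by sets containing $x$, so its norm is at most $\sqrt{N-1}$. This is a contradiction. ∎

### B.2 Proof of Theorem 4.1

We use the models of Appendix A. Fix an integer $d$ with $1\le d\le m/3$, and put $\varepsilon=d/m$ and $N=m+d$. For the analysis only, extend each $U_v$ independently to a uniform $N$-set $\Omega_v$. Let $\mathcal F_v$ be generated by all the $\Omega_u$ and by the $A_u$ outside the subtree of $v$. Let $\mathcal F_v^+$ also include $A_v$.

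**Step 1: Invariance yields a rule without lookahead.** This step adapts the observation that compatible certificates must certify the same output (see Buhrman and de Wolf, 2002).

Call a context $w$ with $|w|<n$ *live* if some reassignment of the sets $A_u$ in its subtree, with all other sets unchanged, makes $w$ a prefix of the output. Liveness of $w$ is $\mathcal F_w$-measurable.

Every live context lies in $K$. Indeed, if $w\notin K$, the reassignment leaves the run with the same $Q$ unchanged. Then $w\preceq Y$, which implies $w\in K$.

For an edge $(v,x)$, call $x$ *forced* at $v$ if some assignment on the subtree of $vx$ makes $vx$ a prefix of the output for every assignment on the subtrees of the other children of $v$. All remaining sets are held at their actual values.

At most one token is forced, because witnesses for two tokens could be combined. Let $f_v$ be the forced token, or $\bot$ if there is none. Then $f_v$ is $\mathcal F_v^+$-measurable, and:

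- **(a)** If $f_v\neq\bot$, then $f_v\in A_v$, and $vf_v$ is live and hence in $K$.
- **(b)** If $(v,x)$ is an output edge and $\deg v=1$, then $f_v=x$. The actual assignment is a witness, since the run never reads the other children's subtrees.

Call an output edge $(v,x)$ a *deviation* if $x\ne f_v$. By (b) and (2), there are at most $BC$ deviations.

**Step 2: Marking disagreements.** Given $\mathcal F_v$, the set $A_v$ is a uniform $m$-subset of $\Omega_v$, and $f_v=\phi(A_v)$ for a fixed function $\phi$.

For an $(m+1)$-set $U\subset\Omega_v$, let $g(U)\in U$ be a most frequent token among the values of $\phi$ on its $m$-subsets. Call $U$ *bad* if more than a third of these values are $\bot$.

Apply Lemma 4.2, temporarily replacing each value $\bot$ by an element of the corresponding set. Discard the pairs whose $U$ is bad, and call the others *retained*. All choices are made by fixed rules. Define:

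- $e_v=1$ if $f_v=\bot$ or $A_v$ belongs to a retained pair, and $e_v=0$ otherwise;
- $v$ is *marked* if $f_v\ne\bot$ and $(A_v,U_v)$ is a retained pair.

Let $\alpha=\mathbf P(f_v=\bot\mid\mathcal F_v)$. By Markov's inequality, at most a fraction $3\alpha$ of the sets $U$ are bad. The fraction of $m$-sets in retained pairs is therefore at least
$$
\frac{\binom{N-1}m-3\alpha\binom N{m+1}}{\binom Nm}=\frac dN-\frac{3\alpha d}{m+1}\ge\varepsilon(1-\varepsilon-3\alpha).
$$
Also $\mathbf P(e_v=1\mid\mathcal F_v)\ge\alpha$. Treating $\alpha<\varepsilon$ and $\alpha\ge\varepsilon$ separately gives
$$
\mathbf P(e_v=1\mid\mathcal F_v)\ge\rho:=\varepsilon(1-4\varepsilon)_+ . \tag{3}
$$

**Step 3: The output cannot avoid contexts with $e_v=1$.** Let $T$ be the sum of $e_v$ over the output edges $(v,x)$. Let $D_v$ be the number of live children of $v$, and put $\mu_v=\max\{1,\mathbf E[D_v\mid\mathcal F_v^+]\}$. Give each edge the weight
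$$
w(v,x)=\exp(-\varepsilon e_v)\Bigl(\mathbf 1\{x=f_v\}+\frac{\varepsilon^3}{\mu_v}\mathbf 1\{vx\text{ is live}\}\Bigr).
$$
This weight is $\mathcal F_{vx}$-measurable, and $\mathcal F_v\subset\mathcal F_v^+\subset\mathcal F_{vx}$. Conditioning first on $\mathcal F_v^+$ and then using (3),
$$
\mathbf E\Bigl[\sum_xw(v,x)\Bigm|\mathcal F_v\Bigr]\le z:=(1+\varepsilon^3)\bigl(1-\rho(1-e^{-\varepsilon})\bigr).
$$
Set $\Phi_v=1$ for $|v|=n-1$, and $\Phi_v=\sum_xw(v,x)\Phi_{vx}$ for shorter contexts. Backward induction, conditioning each summand on $\mathcal F_{vx}$, gives $\mathbf E[\Phi_v\mid\mathcal F_v]\le z^{n-1-|v|}$.

The product of the weights of the output edges is at most $\Phi_\emptyset$. By Jensen's inequality, its expected logarithm is at most $(n-1)\ln z$.

Proper prefixes of $Y$ are live, and there are at most $BC$ deviations. So this logarithm is at least
$$
-\varepsilon T-3BC\ln(1/\varepsilon)-\sum_{|v|\le n-2}\ln\mu_v .
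$$
Now $\ln\mu_v\le\mathbf E[(D_v-1)_+\mid\mathcal F_v^+]$, and $D_v\le\deg v$ by Step 1. By (2), the last sum has mean at most $B\,\mathbf E[C]$. Finally,
$$
-\ln z\ge\rho\,\varepsilon(1-\varepsilon/2)-\varepsilon^3\ge\varepsilon^2(1-6\varepsilon),
\qquad 1+3\ln(1/\varepsilon)\le3/\varepsilon .
$$
Combining these estimates,
$$
\mathbf E[T]\ge\varepsilon(1-6\varepsilon)(n-1)-3\varepsilon^{-2}B\,\mathbf E[C]. \tag{4}
$$

**Step 4: Marked edges are seldom anticipated.** Call an edge $(v,x)$ *marked* if $v$ is marked and $x=f_v$.

Fix an edge and condition on all the $\Omega_u,U_u,b_u$, and on $a_u$ for $u\ne v$. This fixes $\phi$, the retained pairs, and whether the edge is anticipated. The element $a_v$ remains uniform on $U_v$.

At most one value of $a_v$ marks $v$. If that value marks $(v,x)$, then $U_v$ is not bad and $x\ne g(U_v)$. In that case, at least two thirds of the values of $a_v$ give $f_v\neq\bot$, and at most half of those give $f_v=x$. Hence, under this conditioning,
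$$
\mathbf P\bigl((v,x)\text{ is marked}\bigr)\le3\theta\,\mathbf P\bigl(f_v\notin\{x,\bot\}\bigr).
$$
By (a), a context $v$ has at most $(\deg v-1)_+$ anticipated edges $(v,x)$ with $f_v\notin\{x,\bot\}$. Summing and using (2), the expected number of anticipated marked edges is at most $3\theta B\,\mathbf E[C]$.

**Step 5: Counting calls.** Condition on all the $A_u$ and $\Omega_u$, which fixes $Y$. At least $T-BC$ output edges have $e_v=1$ and are not deviations. Each is marked with probability $1/d$, because $U_v$ is uniform among the $d$ sets of size $m+1$ between $A_v$ and $\Omega_v$.

Given $U_v$ as well, an output edge is hidden with probability $\theta$. Since $(1-\theta)/d=\theta/\varepsilon$, the expected number of output edges that are hidden or marked is at least
$$
\theta(n-1)+\frac\theta\varepsilon\bigl(\mathbf E[T]-B\,\mathbf E[C]\bigr).
$$
By Lemma A.1, Step 4 and $|\mathcal V|\ge2m+2$, this expectation is also at most $(1+4\theta B)\mathbf E[C]$. Substituting (4) and using $4+\varepsilon^{-1}+3\varepsilon^{-3}\le4\varepsilon^{-3}$ gives
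$$
\mathbf E[C]\ge\frac{(2-6\varepsilon)(n-1)}{m+1+4B\varepsilon^{-3}} .
$$
Take $d=\lceil m(B/m)^{1/4}\rceil$. If $d\le m/3$, then $\varepsilon=O((B\delta)^{1/4})$ and the denominator is at most $(1+O((B\delta)^{1/4}))/\delta$, as required. Otherwise $B\delta$ is bounded below by an absolute constant, and the claim is trivial for large enough $c_0$. ∎

## C The Staircase

### C.1 Proof of Lemma 3.2

Drop the context from the notation and condition on the emitted token $y$. Put $u=(1-Q(y)/P(y))_+$, so that $\mathbf E[u]\le\delta$. It suffices to show that $\mathbf P(\mathrm{rank}>b\mid y)\le u+\delta^b$. This is clear if $Q(y)=0$.

Otherwise let $r=P(y)/Q(y)$. The winning $P$-score $\tau$ is $\mathrm{Exp}(1)$, independently of $y$. Given $\tau$, the number of points with smaller $Q$-score is Poisson with mean $\gamma\tau$, where
$$
\gamma=\sum_a\bigl(rQ(a)-P(a)\bigr)_+\le\delta+(r-1)_+ .
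$$
Thus $\mathbf P(\mathrm{rank}>b\mid y)=(\gamma/(1+\gamma))^b$. Checking $r\le1$ and $r>1$ separately gives $\gamma/(1+\gamma)\le u+(1-u)\delta$. By convexity, its $b$-th power is at most $u+(1-u)\delta^b$. ∎

### C.2 Proof of Theorem 5.1

**Achievability.** Algorithm 1 uses at most $(L+1)^j$ drafts, so we can choose $L$ with $\delta L\to\infty$.

Successive output contexts use independent processes. By Lemma 3.2, the ranks capped at three are dominated, conditionally on the past, by i.i.d. variables taking the values $1,2,3$ with probabilities $1-2\delta$, $\delta-\delta^2$, $\delta+\delta^2$.

For these variables, an untruncated block ends with a three with probability $1-((1-\delta)/2)^{j+1}$. By Wald's identity, its mean length is this probability divided by $\delta+\delta^2$. Truncation loses at most $e^{-\delta L}/(\delta+\delta^2)$. So each actual block has conditional mean length at least
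$$
\ell_0=\frac{1-2^{-(j+1)}-e^{-\delta L}}{\delta+\delta^2}.
$$
Optional stopping gives $\ell_0\mathbf E[C]\le n+L$, which proves achievability.

**Converse.** Use the models of Appendix A. The token following $v$ is a function $h_v$ of $(A_u)_{u\preceq v}$. We may assume that $h_v\in A_v$ also at contexts that the output does not reach.

Let $g_v$ be a most frequent value of $h_v$ as $a_v$ ranges over $U_v$, with the ancestors' sets fixed. In this proof, call $v$ and its edges *marked* if $a_v=g_v$. This implies $h_v\ne g_v$.

Along the output, the marks are i.i.d. $\mathrm{Bernoulli}(\theta)$. They are functions of the $U_v$ and $a_v$, so they are independent of the indicators of hidden edges.

Split the output edges greedily into intervals, closing each at its first hidden edge or its $(j+1)$-st mark. With $q=(1-\theta)/(2-\theta)$, the mean interval length is
$$
\ell=\sum_{i\ge0}(1-\theta)^i\,\mathbf P\bigl(\mathrm{Bin}(i,\theta)\le j\bigr)=\sum_{r=0}^j\frac{q^r}{\theta(2-\theta)}=\frac{1-q^{j+1}}\theta .
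$$
By Wald's identity, at least $(n-1)/\ell-1$ intervals are completed on average.

Each completed interval contains an unanticipated edge, contains an anticipated hidden edge, or consists of anticipated edges carrying $j+1$ marks. Appendix A bounds the numbers of the first two kinds. In an interval of the third kind, all contexts are first evaluated in the same call.

Fix a call, and condition on all $U_v,b_v$ and on the earlier answers. The $a_v$ at unevaluated contexts are still independent and uniform. Along a submitted string, take the running product of
$$
\mathbf 1\{h_v=x\}\,(2\theta)^{-\mathbf 1\{v\text{ is marked}\}}
$$
over its edges $(v,x)$ with $v$ not previously evaluated.

This product is a nonnegative supermartingale. If $x=g_v$, the factor is at most one. Otherwise $h_v=x$ has conditional probability at most $1/2$, so the factor has conditional mean at most $1/2+\theta/(2\theta)=1$.

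Let $X$ count the marked, anticipated output edges first evaluated in this call. They lie on one submitted string, on which the product reaches $(2\theta)^{-X}$. The maximal inequality and a union bound give $\mathbf P(X\ge i)\le B(2\theta)^i$. Since $\theta\le1/4$, it follows that
$$
\mathbf E\bigl[\lfloor X/(j+1)\rfloor\bigr]\le2B(2\theta)^{j+1}.
$$
This bounds the expected number of intervals of the third kind in the call. Summing over calls,
$$
\frac{n-1}\ell-1\le\Bigl(1+\frac B{|\mathcal V|-m-1}+2B(2\theta)^{j+1}\Bigr)\mathbf E[C].
$$
Take $|\mathcal V|\ge m+1+Bm$. As $\delta\to0$, the bracket tends to one and $\delta\ell\to1-2^{-(j+1)}$. ∎

## D Proof of Theorem 5.2

Different epochs use independent parts of the key, so we condition on the earlier epochs and analyze one.

### D.1 Exactness and Invariance

The counts (1) depend only on $P$ and the key, which gives invariance.

Let $Z_t=\sum_{|c|=t}\nu(c)$. Given the counts up to depth $t$, the total $Z_{t+1}$ is $\mathrm{Poisson}(Z_t)$. Given also $Z_{t+1}>0$, the next counts are multinomial with probabilities $\nu(c)P(a|c)/Z_t$. We may therefore draw the chain $(Z_t)$ first and the multinomials afterwards. By induction,
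$$
\mathbf E[\nu(y)\mid Z_0,\dots,Z_k]=Z_kP(y),\qquad y\in\mathcal V^k. \tag{5}
$$
The output thus has law $P$ conditionally on $Z_k>0$. It also has law $P$ conditionally on $Z_k=0$.

### D.2 Number of Calls

Both $\tilde\nu_i(c)$ and the event that $c$ is evaluated before round $i$ depend only on the processes along the path to $c$. Hence each generation of $\tilde\nu_i$ has mean total $W$. Step 1 uses at most $(s+1)(1+Wk/B)$ calls on average.

Define auxiliary counts by $\nu_{-1}\equiv0$ and, for $i\ge0$, by $\nu_i(\emptyset)=W$ and
$$
\nu_i(ca)=\Pi_{c,a}\Bigl(\nu_i(c)\min\{P(a|c),Q(a|c)\}+\nu_{i-1}(c)\bigl(P(a|c)-Q(a|c)\bigr)_+\Bigr).
$$
Induction on depth gives $\nu_{i-1}\le\nu_i\le\nu$.

We also have $\nu_i\le\tilde\nu_i$, by induction on $i$ and then on depth. If $c$ was evaluated before round $i$, the argument of $\Pi_{c,a}$ above is at most $\tilde\nu_i(c)P(a|c)$. If not, then $\nu_{i-1}(c)=0$, and the argument is at most $\tilde\nu_i(c)Q(a|c)$. Thus Step 1 evaluates every $c$ with $|c|<k$ and $\nu_s(c)>0$.

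Now sample a string from $P$, flagging token $a$ at context $c$ with probability $(1-Q(a|c)/P(a|c))_+$. Taking expectations in the recursion shows that $\mathbf E[\nu_i(c)]/W$ is the probability of generating the prefix $c$ with at most $i$ flags.

Each step is flagged with conditional probability at most $\delta$. By the Chernoff bound, the mean number of calls in Step 2 is at most
$$
\sum_{|c|<k}\mathbf E[\nu(c)-\nu_s(c)]\le Wk\,\mathbf P\bigl(\mathrm{Bin}(k,\delta)>s\bigr)\le Wk\,e^{-\Lambda^{4/3}/3}=o(1).
$$

The chain $(Z_t)$ is a sum of $W$ independent critical Poisson branching processes. Each has mean one and second moment $k+1$ at time $k$, so it survives with probability at least $1/(k+1)$. Hence $\mathbf P(Z_k=0)\le e^{-W/(k+1)}\le1/k$, and Step 3 costs at most one call on average.

Since $Wk=O(\delta^{-2}\Lambda^5)=o(B)$ and $\delta k\to\infty$, an epoch takes at most $(1+o(1))\delta k$ calls on average.

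Conversely, Appendix A gives $\theta(n-1)\le(1+B/(|\mathcal V|-m-1))\mathbf E[C]$ for every exact, drafter-invariant decoder. Letting $|\mathcal V|\to\infty$ yields $\mathsf A(\delta,B)\le m+1$.

### D.3 Watermark Score

Let $S$ be the score of the epoch and $H$ its entropy given the preceding text. Put $\kappa=\pi^2/6-1$ and $\sigma(x)=-\ln(1-e^{-x})$.

We use the size-biasing method of Lyons et al. (1995). Define a law on pairs (key, $y$) by
$$
\widehat{\mathbf E}[h]=W^{-1}\,\mathbf E\sum_{y\in\mathcal V^k}\nu(y)\,h .
$$
By (5), under this law $y\sim P$ independently of $Z_k$.

Write $p_t=P(y_t|y_{1:t-1})$ and $\lambda_t=\nu(y_{1:t-1})p_t$. Given $y$, the key has density $\prod_t\nu(y_{1:t})/\lambda_t$. So, given the earlier processes on the path, the $t$-th process is a unit-rate Poisson process with one extra point, uniform on $[0,\lambda_t]$.

Its first point therefore has the law of $\min\{\lambda_t\xi,\eta\}$, where $\xi\sim\mathrm{Unif}[0,1]$ and $\eta\sim\mathrm{Exp}(1)$ are independent. This is stochastically smaller than an exponential variable of rate $1+1/\lambda_t$.

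For $z\ge1$, we use Aaronson's estimate
$$
\mathbf E[\sigma(\eta/z)]=\sum_{i\ge1}\Bigl(\frac1i-\frac1{i+z}\Bigr)\ge1+\kappa\ln z .
$$
To verify it, note that equality holds at $z=1$. The derivative of the sum, multiplied by $z$, is $\int_0^\infty e^{-u}\frac{u/z}{e^{u/z}-1}\,du$, which increases from the value $\kappa$ at $z=1$.

As $\sigma$ is decreasing, $\widehat{\mathbf E}[S]\ge k+\kappa\sum_t\widehat{\mathbf E}\ln(1+1/\lambda_t)$. Also $\nu(y_{1:t})$ is conditionally $1+\mathrm{Poisson}(\lambda_t)$, so Jensen's inequality gives
$$
\widehat{\mathbf E}\ln\nu(y_{1:t})\le\widehat{\mathbf E}\bigl[\ln\nu(y_{1:t-1})+\ln p_t+\ln(1+1/\lambda_t)\bigr].
$$
Summing over $t$ and using $\nu(y)\ge1$,
$$
\widehat{\mathbf E}[S]\ge k+\kappa(H-\ln W). \tag{6}
$$

It remains to return to the actual law. Since $S\ge0$ and $1/x\ge1-|x-1|$ for $x>0$,
$$
\mathbf E[S]\ge\widehat{\mathbf E}[SW/Z_k]\ge\widehat{\mathbf E}[S]-\widehat{\mathbf E}\bigl[S\,|Z_k/W-1|\bigr]. \tag{7}
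$$
The Poisson recursion shows that $Z_k$ has variance $Wk$ and third central moment $W(k+3k(k-1)/2)\le2Wk^2$. Hence
$$
\widehat{\mathbf E}\bigl[(Z_k/W-1)^2\bigr]=W^{-3}\,\mathbf E\bigl[Z_k(Z_k-W)^2\bigr]\le3k/W.
$$
Moreover $\lambda_t\ge p_t$ and $\sigma(x)\le\ln(1+1/x)$. The $t$-th score is therefore at most $\ln(2/(p_t\xi))+\sigma(\eta)$, where $\sigma(\eta)\sim\mathrm{Exp}(1)$. Its $L^2$ norm given $y$ is at most $4+\ln(1/p_t)$.

By the Cauchy–Schwarz inequality given $y$, the last term of (7) is at most $\sqrt{3k/W}\,(4k+H)$. Since $k/W\to0$ and $\ln W=o(k)$, (6) and (7) give $\mathbf E[S]\ge(1-o(1))(k+\kappa H)$. Summing over epochs with the chain rule for entropy completes the proof. ∎
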